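\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\EG}{\mathcal{E}_{G}}
\newcommand{\ES}{\mathcal{E}_{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal Generalization Error of Multi-Compartment $T_2$ Quantification from Equally Spaced Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang et al.\ recently bounded the generalization error of a physics-informed neural network (PINN) fitted to a $T_2$ decay curve, and called for a theory with several unknown parameters. We determine how small the mean integrated squared error can be made by any method. The signal is a sum of $n$ decaying exponentials, with no bound on amplitudes or relaxation times. It is sampled at $S\ge4n$ equally spaced echoes in white Gaussian noise of known variance. Before the $2n$-th echo, the worst-case error is infinite. From the $2n$-th echo to the $2n$-th last, the $L^2$ distance between two such signals is at most their distance at the echoes, with constant one. On this window the minimax error, in units of noise variance times echo spacing, has order $n\log(2+(\log S)/n)$ once $S/n$ exceeds an absolute constant. It is asymptotic to $2n\log((\log S)/n)$ when $n=o(\log S)$, hence to $2\log\log S$ for a single $T_2$. When $n=o(S)$, it is asymptotic to the number of unknowns, $2n$, if and only if $n/\log S\to\infty$. All lower bounds hold for nonnegative amplitudes.
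\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging infers the relaxation time $T_2$ from a decay curve that is seen only at a finite number of echo times. A voxel with several water compartments produces a sum of such curves \cite{whittall}. The true curve is never available in vivo, so an error bound is useful only if it holds without knowledge of the amplitudes and relaxation times.

Physics-informed neural networks (PINN) \cite{raissi} fit the curve while penalizing the residual of the Bloch equation. Following the quadrature approach of Mishra and Molinaro \cite{mishra}, Zhang et al.\ \cite{zhang} gave bounds for the $T_2$ error of such a network and for its generalization error, that is, its distance from the true curve in continuous time. Their generalization bound contains quadrature constants built from second derivatives, and a noise term that does not average out over the echoes. It covers one unknown relaxation time, and they leave several unknown parameters to future work. This raises two questions. At which times do the echoes control the curve? How small can the error be there?

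Earlier work on these questions is of two types: 1) inequalities for exponential sums; 2) statistical error bounds at the sample points. In the first, Borwein and Erd\'elyi \cite{borwein} bounded derivatives inside an interval independently of the exponents, and Kro\'o \cite{kroo} discretized integral norms on nodes that depend on the size of the exponents. In the second, Tang, Bhaskar and Recht \cite{tang} obtained total squared error $O(\sigma^2n\log S)$ for $n$ separated sinusoids and $S$ samples of noise variance $\sigma^2$. Ostrovskii \cite{ostrovskii} allowed arbitrary complex exponents at the cost of further logarithmic factors. His result covers $T_2$ decay, but we know of no matching upper and lower bounds for that case.

Here, we give such bounds for equally spaced echoes, Gaussian noise and integrated squared error. First, we prove a sampling inequality with constant one that needs no derivative bound (Theorem~\ref{thm:sampling}). It applies from the $2n$-th echo to the $2n$-th last, and no uniform bound can start earlier (Theorem~\ref{thm:early}). Second, we show that for $S/n$ large the minimax error on this window has order $n\log(2+(\log S)/n)$, and we find its leading constant on both sides of the transition at $n\asymp\log S$ (Theorem~\ref{thm:main}). The factor $\log S$ in the earlier bounds thus becomes $\log\log S$ for fixed $n$ and disappears for $n\ge\log S$. Third, we obtain a bound for a trained PINN that uses no ground truth and whose noise term has the optimal order (Corollary~\ref{cor:pinn}).

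Several ideas come from elsewhere. The sampling inequality rests on the FitzGerald--Horn theorem on entrywise matrix powers, and uses an integral identity like the one in their proof \cite{fh}. Geometric grids of decay rates are classical \cite{pike}. That searching over a nonlinear parameter costs more than its degrees of freedom goes back to Hotelling \cite{hotelling}. The closest iterated-logarithm risk known to us is $n\log\log(16S/n)$, for monotone sequences with $n$ constant pieces \cite{gao}, which has no transition at $n\asymp\log S$.

\section{Proposed Method}
This section sets up the model and proves the upper bounds. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$.

\subsection{Bloch equation}
Each of $n$ non-exchanging compartments has a transverse magnetization that obeys $dM_j/dt+M_j/T_{2,j}=0$. With $\lambda_j=1/T_{2,j}$, the total signal $M$ belongs to
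\[
\F_n=\Big\{\sum_{j=1}^n a_je^{-\lambda_jt}:\ a_j\in\R,\ \lambda_j>0\Big\}.
\]
Let $\F_n^+$ be the subclass with all $a_j\ge0$. The model of \cite{zhang} is $\F_1^+$. Both classes are invariant under shifts and positive dilations of time, so we put the first echo at time $0$ and take the echo spacing as the unit. The data are
\[
y_s=M(s)+\zeta_s,\qquad s=0,\dots,S-1,
\]
where the $\zeta_s$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known. We assume $S\ge4n$ throughout.

\subsection{PINN and other estimators}
A trained PINN maps the data to a curve $\N(t)$. We allow every measurable map of this kind, so the lower bounds apply to all architectures and loss functions. Write
\[
\|g\|_S^2=\sum_{s=0}^{S-1}g(s)^2,\qquad \|g\|_J^2=\int_Jg(t)^2\,dt,\qquad J=[2n-1,\ S-2n].
\]
The window $J$ runs from the $2n$-th echo to the $2n$-th last. When only $\|\cdot\|_S$ is involved, we identify a function with its sample vector in $\R^S$.

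\begin{definition}[Optimal errors]
The optimal generalization error and the optimal sampled error are
\[
\EG=\sigma^{-2}\inf_{\N}\sup_{M\in\F_n^+}\E\|\N-M\|_J^2,\qquad
\ES=\sigma^{-2}\inf_{\N}\sup_{M\in\F_n}\E\|\N-M\|_S^2 .
\]
We also put $H=n\log\big(2+(\log S)/n\big)$.
\end{definition}

By scaling, $\EG$ and $\ES$ depend only on $n$ and $S$. We will show that $\EG\le\ES$, and then bound $\ES$ from above and $\EG$ from below.

\subsection{Theoretical analysis}
We first pass from the echoes to continuous time.

\begin{Lemma}[Entrywise powers \cite{fh}]\label{lem:fh}
Let $m\ge2$, and let $(A_{ij})$ be an $m\times m$ positive semidefinite matrix with positive entries. Then $(A_{ij}^{\,p})$ is positive semidefinite for every real $p\ge m-2$.
\end{Lemma}

\begin{theorem}[Sampling inequality]\label{thm:sampling}
Let $m\ge2$ and $S\ge2m$. Let $g$ be a real solution of $\prod_{j=1}^m(d/dt+\lambda_j)g=0$, with arbitrary real $\lambda_j$. Then
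\begin{equation}\label{eq:sampling}
\sum_{s=2m-1}^{S-2m}g(s)^2\ \le\ \int_{m-1}^{S-m}g(t)^2\,dt\ \le\ \sum_{s=0}^{S-1}g(s)^2,
\end{equation}
and $|g(t)|\le\|g\|_S$ for all $t\in[m-1,S-m]$.
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{eq:shift}
\sum_{s=0}^{l-1}g(s+\alpha)^2\le\sum_{s=0}^{S-1}g(s)^2
\end{equation}
whenever $l\ge1$ is an integer and $S=\alpha+l+\beta$ with real $\alpha,\beta\ge m-1$. Solutions depend continuously on the $\lambda_j$, so we may take these distinct and write $g(t)=\sum_{j=1}^ma_jx_j^t$ with $x_j>0$. For $u>0$ put
\[
K_\alpha(u)=\frac{1-u^\alpha}{1-u}=\alpha\int_0^1(1-\theta+\theta u)^{\alpha-1}\,d\theta,
\]
where the integral defines the value at $u=1$. The matrix $(1-\theta+\theta x_ix_j)$ is positive semidefinite with positive entries. Since $\alpha-1\ge m-2$, Lemma~\ref{lem:fh} shows that $(K_\alpha(x_ix_j))$ is positive semidefinite. The same holds for $\beta$. Now
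\[
\sum_{s=0}^{S-1}u^s-\sum_{s=0}^{l-1}u^{s+\alpha}=K_\alpha(u)+u^{\alpha+l}K_\beta(u).
\]
Put $u=x_ix_j$, multiply by $a_ia_j$ and sum over $i,j$. The two terms on the right become nonnegative quadratic forms, in $(a_i)$ and in $(a_ix_i^{\alpha+l})$. This proves \eqref{eq:shift}.

For $\tau\in[0,1]$, take $\alpha=m-1+\tau$, $\beta=m-\tau$ and $l=S-2m+1$. This gives the second inequality in
\[
\sum_{s=2m-1}^{S-2m}g(s)^2\le\sum_{s=0}^{S-2m}g(s+m-1+\tau)^2\le\|g\|_S^2 .
\]
The first is trivial if its left side is empty. Otherwise it is \eqref{eq:shift} for $g(\cdot+m-1+\tau)$, with $S-2m+1$ samples, $\alpha=m-\tau$ and $\beta=m-1+\tau$. Integrating over $\tau$ gives \eqref{eq:sampling}. Keeping one term of the middle sum gives the pointwise bound.
\end{proof}

\begin{Corollary}[Comparison of the errors]\label{cor:compare}
$\EG\le\ES$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:sampling} with $m=2n$, the map from the sample vector of $M\in\F_n$ to $M|_J\in L^2(J)$ is well defined and $1$-Lipschitz. Kirszbraun's theorem says that a $1$-Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. Apply this extension to any estimate of the sample vector.
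\end{proof}

The next lemma replaces the continuum of decay rates by finitely many linear spaces. The error is relative to $\|g\|_S$, however much the terms of $g$ cancel. When $m$ is much larger than $\log S$, the dimension barely exceeds $m$.

\begin{Lemma}[Approximation by linear spaces]\label{lem:cover}
Let $0<\delta\le1/8$. The rates $(0,\infty)$ can be divided into $L\le C_\delta\log S$ cells with the following property. For each vector $\mathbf k=(k_0,\dots,k_{L-1})$ of nonnegative integers with sum $m$, there is a subspace $W_{\mathbf k}\subset\R^S$ with
\[
\dim W_{\mathbf k}\le(1+6\delta)m+C_\delta\min(m,L),
\]
such that every $g\in\F_m$ having $k_i$ of its $m$ rates in cell $i$, for each $i$, satisfies
\[
\operatorname{dist}(g,W_{\mathbf k})\le\delta\|g\|_S .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: Fourier transform.} For $v\in\R^S$ and $\omega^S=-1$, put $\tilde v(\omega)=\sum_sv_s\omega^s$. Then $\sum_\omega|\tilde v(\omega)|^2=S\|v\|_S^2$. The transform of $e^{-\lambda s}$ is $(1+e^{-\lambda S})/(1-e^{-\lambda}\omega)$. This is a real multiple of $1/\ell_u(\omega)$, where
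\[
u=\tanh(\lambda/2)\in(0,1),\qquad \ell_u(\omega)=(1-\omega)+u(1+\omega).
\]
Hence $\tilde g=p/\prod_{j=1}^m\ell_{u_j}$ for a real polynomial $p$ of degree less than $m$. We have $|\ell_u|^2=|1-\omega|^2+u^2|1+\omega|^2$, and
\[
\xi:=|1-\omega|/|1+\omega|\ge\tan(\pi/2S)\ge1/S,
\]
where $\xi=\infty$ is allowed.

\emph{Step 2: cells.} Let $b_i=(1-\delta)^i$, and let $L-1$ be the first index with $b_i\le\delta/S$. In the variable $u$, the cells are $(b_{i+1},b_i]$ for $i<L-1$, and $(0,b_{L-1}]$. Put
\[
w_i=\frac{b_i(1+\omega)}{\ell_{b_i}}\quad(i<L-1),\qquad
w_{L-1}=\frac{b_{L-1}(1+\omega)}{\delta\,\ell_{b_{L-1}}}.
\]
Then $|w_i|\le1$ for all $i$. If $u$ is in cell $i$, then $\ell_u=\ell_{b_i}(1-dw_i)$ for some $d\in[0,\delta]$ independent of $\omega$. For $i<L-1$,
\[
|w_i(1-w_i)|=\frac{b_i\xi}{b_i^2+\xi^2}\le\min(b_i/\xi,\ \xi/b_i).
\]
Summing two geometric series and adding the last cell gives
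\begin{equation}\label{eq:local}
\sum_i|w_i(1-w_i)|\le2/\delta+2\le3/\delta .
\end{equation}

\emph{Step 3: one cell.} Let $Q(w)=\prod_{j=1}^k(1-d_jw)$ with $d_j\in[0,\delta]$. On $|w|\le2$, the function $F=1/Q$ is analytic and bounded by $A=(1-2\delta)^{-k}$. Write
\[
F(w)=(1-w)F(0)+wF(1)+w(1-w)U(w).
\]
Then $U$ is analytic on that disc, and $|U|\le3A$ on its boundary. Let $r$ be obtained from the right side by replacing $U$ with its Taylor polynomial of degree less than $K$. Thus $r$ is a real polynomial of degree at most $K+1$. Cauchy's estimates and $(1+\delta)/(1-2\delta)\le2^{6\delta}$ give
\begin{equation}\label{eq:onecell}
|Q(w)r(w)-1|\le6\cdot2^{6\delta k-K}\,|w(1-w)|\qquad(|w|\le1).
\end{equation}

\emph{Step 4: all cells.} In each occupied cell, the product of the $\ell_{u_j}$ equals $\ell_{b_i}^{k_i}Q_i(w_i)$, with $Q_i$ as in Step 3. Choose $r_i$ with
\[
K_i=\lceil6\delta k_i\rceil+\lceil\log_2(36/\delta^2)\rceil,
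\]
and put $\rho=\prod_{k_i>0}Q_i(w_i)r_i(w_i)$. By \eqref{eq:local} and \eqref{eq:onecell}, $|\rho-1|\le e^{\delta/2}-1\le\delta$ at every $\omega$. Moreover,
\[
\rho\,\tilde g=\frac{p_1}{\prod_{k_i>0}\ell_{b_i}^{\,k_i+K_i+1}},\qquad
\deg p_1<D:=\sum_{k_i>0}(k_i+K_i+1),
\]
with $p_1$ real. The denominator depends only on $\mathbf k$. Let $W_{\mathbf k}$ consist of the inverse transforms of all such fractions, which are real by conjugate symmetry. Its dimension is at most $D$, which obeys the stated bound. Parseval's identity gives the distance bound.
\end{proof}

The number of vectors $\mathbf k$ with sum $m$ is at most $B_m=\binom{L+m}{m}$, and
\begin{equation}\label{eq:count}
\log B_m\le\min\big\{m\log(e+eL/m),\ L\log(e+em/L)\big\}.
\end{equation}
We also use that a ball of radius $r$ in dimension $D$ is covered by at most $(3/\delta)^D$ balls of radius $\delta r$.

\begin{definition}[Excess training loss]
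For $\hat M\in\F_n$, put
\[
\gamma(\hat M)=\|y-\hat M\|_S^2-\inf_{f\in\F_n}\|y-f\|_S^2 .
\]
\end{definition}

\begin{Lemma}[Least squares]\label{lem:ls}
Let $M\in\F_n$ and $0<\alpha<1$. With probability at least $1-\alpha$, every $\hat M\in\F_n$ satisfies
\[
\|\hat M-M\|_S\le\sqrt{\gamma(\hat M)}+C\sigma\sqrt{H+\log(1/\alpha)} .
\]
\end{Lemma}

\begin{proof}
Differences of elements of $\F_{2n}$ lie in $\F_{4n}$. By Lemma~\ref{lem:cover} with $\delta=1/8$ and by \eqref{eq:count}, any ball of radius $r$ in $\F_{2n}$ is covered by $e^{CH}$ balls of radius $r/4$ in $\R^S$. It is therefore covered by $e^{CH}$ balls of radius $r/2$ centered in $\F_{2n}$. By iteration, the unit ball of $\F_{2n}$ is covered by $e^{CjH}$ balls of radius $2^{-j}$.

Let $Z=\sup\{\langle\zeta,g\rangle:g\in\F_{2n},\ \|g\|_S\le1\}$. Dudley's entropy bound gives $\E Z\le C\sigma\sum_{j\ge1}2^{-j}\sqrt{jH}\le C\sigma\sqrt H$. Gaussian concentration gives $Z\le\E Z+\sigma\sqrt{2\log(1/\alpha)}$ with probability at least $1-\alpha$ (see \cite{blm} for both).

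Finally, let $d=\|\hat M-M\|_S$. Expanding $\|y-\hat M\|_S^2\le\|y-M\|_S^2+\gamma$ gives $d^2\le2Zd+\gamma$, so $d\le2Z+\sqrt\gamma$.
\end{proof}

For the leading constants we need two known facts.

\begin{Lemma}[Gaussian means]\label{lem:gauss}
Suppose that $g\in\R^S$ is observed in $N(0,vI)$ noise, with $v$ known.
\begin{enumerate}
\item[(a)] Given $B$ subspaces $W_i$ of dimension at most $D$, there is an estimator whose mean squared error is at most $\min_i\operatorname{dist}(g,W_i)^2+vD+4v\log B$ for all $g$.
\item[(b)] If a compact set is covered by $\nu$ closed balls of radius $u$, its minimax mean squared error is at most $2v\log\nu+u^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is the exponential weighting bound of Leung and Barron \cite{lb}. For (b), fix a prior on the set. Comparison with the uniform mixture of Gaussians at the $\nu$ centers bounds the mutual information by $\log\nu+u^2/(2v)$, as in \cite{yb}. By \cite{gsv}, this information is half the integral of the Bayes risk over the inverse noise variance, from $0$ to $1/v$. The integrand is nonincreasing, so the Bayes risk at variance $v$ is at most $2v$ times the information. The minimax risk is the supremum of the Bayes risks \cite{johnstone}.
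\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
We always have $\ES\le CH$. If $n/\log S\to\infty$, then $\ES\le(2+o(1))n$. If $n/\log S\to0$, then $\ES\le(2+o(1))H$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Enumerate a countable dense subset of $\F_n$, and choose its first element with $\gamma\le1$. Integrating the tail in Lemma~\ref{lem:ls} gives $\ES\le CH$.

For the constants we split the data by the standard device of added noise. Fix $\eta\in(0,1)$ and draw an independent standard Gaussian vector $\zeta'$. Then $y+\zeta'/\eta$ and $y-\eta\zeta'$ are independent observations of $M$, with variances $1+\eta^{-2}$ and $v=1+\eta^2$. The randomization can be removed at the end by averaging over $\zeta'$.

Apply the estimator above to the first observation, call the result $\hat M$, and put $g=M-\hat M$. Lemma~\ref{lem:ls} gives
\[
\E\|g\|_S^2\le C\eta^{-2}H,\qquad \E\|g\|_S^4\le C\eta^{-4}H^2 .
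\]
Condition on $\hat M$, which takes countably many values. The second observation gives $g$ in noise of variance $v$. Of the $2n$ rates of $g$, the $n$ rates of $\hat M$ are known. By Lemma~\ref{lem:cover}, $g$ is therefore within $\delta\|g\|_S$ of one of at most $B_n$ known subspaces, each of dimension at most
\[
D=2n(1+6\delta)+C_\delta\min(2n,L).
\]

Suppose that $n/\log S\to\infty$. Lemma~\ref{lem:gauss}(a) gives
\[
\ES\le C\delta^2\eta^{-2}H+vD+4v\log B_n .
\]
For fixed $\delta$ we have $L=o(n)$, and $\log B_n=o(n)$ by \eqref{eq:count}. Also $H\sim n\log2$. Hence
\[
\limsup\ES/n\le C\delta^2\eta^{-2}+2(1+\eta^2)(1+6\delta).
\]
Let $\delta\to0$ and then $\eta\to0$.

Suppose that $n/\log S\to0$. Fix $A>1$ and put $r^2=AH$. The closure of
\[
\{f-\hat M:\ f\in\F_n,\ \|f-\hat M\|_S\le r\}
\]
is covered by $B_n(3/\delta)^D$ closed balls of radius $2\delta r$. Estimate $g$ by Lemma~\ref{lem:gauss}(b) on this set, and project the estimate onto the ball of radius $r$. If $\|g\|_S>r$, the loss is at most $4\|g\|_S^2\le4\|g\|_S^4/r^2$. Thus
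\[
\ES\le2v(\log B_n+C_\delta n)+4\delta^2AH+C\eta^{-4}H/A .
\]
Now $n=o(H)$, and $\log B_n\le H+C_\delta n$ by \eqref{eq:count}. Hence
\[
\limsup\ES/H\le2(1+\eta^2)+4\delta^2A+C\eta^{-4}/A.
\]
Let $\delta\to0$, then $A\to\infty$, then $\eta\to0$.
\end{proof}

\section{Results}
We now test the upper bounds on three families of signals with nonnegative amplitudes: 1) fast compartments, which determine where the window can start; 2) strong slow compartments, which give the term $2n$; 3) weak compartments on separated time scales, which give the logarithm. We take $\sigma=1$.

\subsection{Fast compartments}
\begin{theorem}[No uniform bound before the $2n$-th echo]\label{thm:early}
For every estimator and every interval $I\subset[0,2n-1]$ of positive length,
\[
\sup_{M\in\F_n^+}\E\int_I|\N(t)-M(t)|^2dt=\infty .
\]
The same holds for $\E|\N(t)-M(t)|^2$ at each non-integer $t\in[0,2n-1]$.
\end{theorem}

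\begin{proof}
We use a high-order difference, as in lower bounds for super-resolution \cite{donoho}. For $\varepsilon>0$, let $g_\varepsilon(t)$ be the divided difference of $x\mapsto x^t$ at $x=\varepsilon,2\varepsilon,\dots,2n\varepsilon$. Its $2n$ coefficients alternate in sign. So for $\varepsilon<1/(2n)$ we have $g_\varepsilon=M_+-M_-$ with $M_\pm\in\F_n^+$. By homogeneity and the mean value theorem for divided differences,
\[
g_\varepsilon(t)=\varepsilon^{t-2n+1}g_1(t),\qquad
g_1(t)=\binom{t}{2n-1}z_t^{\,t-2n+1}\quad\text{for some }z_t\in[1,2n].
\]
Hence $g_\varepsilon$ vanishes at $0,\dots,2n-2$, equals $1$ at $2n-1$, and tends to $0$ at later echoes as $\varepsilon\to0$. At every non-integer $t\in[0,2n-1]$, however, $|g_\varepsilon(t)|\to\infty$. By Fatou's lemma, $\int_Ig_\varepsilon^2\to\infty$.

Since $\|g_\varepsilon\|_S\to1$, the densities $p_\pm$ of the data under $M_\pm$ satisfy $\int\min(p_+,p_-)\ge c$ for small $\varepsilon$. The risks at $M_+$ and $M_-$ then add up to at least $\frac c2\int_Ig_\varepsilon^2$, or to at least $\frac c2g_\varepsilon(t)^2$ in the pointwise case.
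\end{proof}

\subsection{Strong slow compartments}
Let $\Pol_d$ be the space of real polynomials of degree less than $d$, with $\Pol_0=\{0\}$.

\begin{Lemma}[Polynomial perturbations]\label{lem:poly}
Let $0\le k\le n$. Then $\EG$ is at least the Bayes risk, for the loss $\|\cdot\|_J^2$, of any finitely supported prior on $\Pol_{2(n-k)}+\F_k^+$.
\end{Lemma}

\begin{proof}
Such a Bayes risk does not change when one function is added to all support points. It is also continuous under uniform perturbation of the support points on $[0,S]$, by dominated convergence in the formula for the posterior variance.

Put $l=n-k$ and $\lambda_j=j\varepsilon$ for $1\le j\le l$. Given $p\in\Pol_{2l}$, the solution of $\prod_j(d/dt+\lambda_j)^2f=0$ with the initial data of $p$ tends uniformly to $p$ as $\varepsilon\to0$. This solution has the form $\sum_j(a_j+b_jt)e^{-\lambda_jt}$, which is the uniform limit as $A\to\infty$ of
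\[
\sum_{j=1}^l(A+a_j)e^{-(\lambda_j-b_j/A)t}-A\sum_{j=1}^le^{-\lambda_jt}.
\]
The first sum lies in $\F_l^+$ for large $A$, and the second does not depend on $p$. So the given prior is a limit of translates of priors on $\F_n^+$, each of which has Bayes risk at most $\EG$.
\end{proof}

For a scalar mean in unit Gaussian noise, there are finitely supported priors with Bayes risk arbitrarily close to $1$. They are obtained by discretizing a Gaussian prior of large variance. We call them \emph{wide} priors.

\begin{Lemma}[Parameter count]\label{lem:count}
$\EG\ge2n-2-12n(2n/S)^{1/3}$.
\end{Lemma}

\begin{proof}
Put $m=2n$. Choose a basis $\varphi_1,\dots,\varphi_m$ of $\Pol_m$ that is orthonormal for $\|\cdot\|_S$ and orthogonal in $L^2(J)$. Give the coefficients independent wide priors. Lemma~\ref{lem:poly}, the left inequality in \eqref{eq:sampling} and the symmetry $s\mapsto S-1-s$ give
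\[
\EG\ge\sum_i\|\varphi_i\|_J^2\ge m-2X,\qquad X=\sum_{i=1}^m\sum_{s=0}^{2m-1}\varphi_i(s)^2 .
\]

To bound $X$, consider on $\R^r$ the quadratic form
\[
\mathcal D_r(g)=\sum_{s=1}^{r-1}s(r-s)\big(g(s)-g(s-1)\big)^2 .
\]
Its symmetric operator maps $s^d$ to $d(d+1)s^d$ plus terms of lower degree. Its eigenvectors are therefore the discrete orthogonal polynomials of degrees $d=0,\dots,r-1$, with eigenvalues $d(d+1)$. Since $(2m-s)/(S-s)\le2m/S$ for $0\le s<2m$,
\[
\mathcal D_{2m}(\varphi_i)\le\frac{2m}S\,\mathcal D_S(\varphi_i)\le\frac{2m^3}S .
\]
Restrict each $\varphi_i$ to the first $2m$ echoes, and split it there into its projection on $\Pol_j$ and a remainder. By Bessel's inequality, the squared norms of the projections sum to at most $j$. Each remainder has squared norm at most $2m^3/(Sj^2)$. So $X\le j+2m^4/(Sj^2)$. The choice $j=\lceil m(m/S)^{1/3}\rceil$ gives $X\le1+3m(m/S)^{1/3}$.
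\end{proof}

\subsection{Weak compartments}
Consider a mean drawn uniformly from $\{\tau e_1,\dots,\tau e_b\}\subset\R^b$ and observed in unit Gaussian noise. Let $\beta(b)$ be the supremum over $\tau>0$ of its Bayes risk. It is well known \cite{johnstone} that
\begin{equation}\label{eq:spike}
\beta(b)\ge(2-o(1))\log b\qquad(b\to\infty).
\end{equation}
Indeed, take $\tau^2=(2-\eta)\log b$ with $\eta\in(0,1)$ fixed. The largest noise coordinate exceeds the observed true coordinate by an amount that tends to infinity in probability. The posterior weight of the true index then tends to $0$, so the Bayes risk is at least $(1-o(1))\tau^2$.

\begin{Lemma}[Search over time scales]\label{lem:weak}
Let $0<\varepsilon\le1/2$, and let $S$ be large in terms of $\varepsilon$. Suppose that the positive integers $k,b,n$ satisfy
\[
k\le n\le(\log S)^2,\qquad kb\le\frac{\log S}{8\log(40/\varepsilon)} .
\]
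Then $\EG\ge(1-\varepsilon)\big[2(n-k)+k\beta(b)\big]$.
\end{Lemma}

\begin{proof}
Put $\Lambda=(40/\varepsilon)^2$. For $1\le j\le kb$, let
\[
\lambda_j=S^{-1/4}\Lambda^{-j}\in[S^{-1/2},S^{-1/4}],\qquad
\psi_j(t)=(1-e^{-2\lambda_j})^{1/2}e^{-\lambda_jt}.
\]
Summing geometric series gives, uniformly as $S\to\infty$,
\[
\|\psi_j\|_S^2=1-o(1),\qquad
0\le\langle\psi_i,\psi_j\rangle_S\le4\Lambda^{-|i-j|/2},\qquad
\sum_s\psi_j(s)\le CS^{1/4}.
\]
In particular, the off-diagonal row sums of their Gram matrix are at most $8/(\sqrt\Lambda-1)<\varepsilon/4$.

Let $(\varphi_i)$ be a basis of $\Pol_{2(n-k)}$ that is orthonormal for $\|\cdot\|_S$. By Markov's polynomial inequality, $|\varphi_i|$ is at least half its maximum over $[0,S-1]$ on a subinterval of length $cS/n^2$. Hence $|\varphi_i|\le CnS^{-1/2}$ on $[0,S-1]$, and $|\langle\varphi_i,\psi_j\rangle_S|\le CnS^{-1/4}$.

Let $g_\theta$ be the linear combination of all the $\varphi_i$ and $\psi_j$ with coefficient vector $\theta$. There are $O(\log^2S)$ of these functions, so their Gram matrix is within $\varepsilon/4+o(1)$ of the identity in operator norm. Apply the left inequality in \eqref{eq:sampling} to $g_\theta$ with $m=2n+kb$. Its interval of integration lies in $J$. It omits $O(\log^2S)$ echoes, at which every basis function is $O(S^{-1/8})$, so the omitted terms sum to $o(1)|\theta|^2$. Thus, for large $S$,
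\begin{equation}\label{eq:frame}
\|g_\theta\|_S^2\le(1+\varepsilon/2)|\theta|^2,\qquad
\|g_\theta\|_J^2\ge(1-\varepsilon/2)|\theta|^2 .
\end{equation}

Let $\Phi\theta$ be the sample vector of $g_\theta$, and put $v=(1+\varepsilon/2)^{-1}$. By \eqref{eq:frame}, $I-v\Phi\Phi^{\mathsf T}$ is positive semidefinite. The data can therefore be simulated from an observation of $\theta$ in $N(0,vI)$ noise, by applying $\Phi$ and adding independent Gaussian noise with that covariance.

Choose the following independent priors, each scaled by $\sqrt v$. Every polynomial coefficient has a wide prior. The $\psi_j$ are divided into $k$ groups of size $b$, and each group has a prior as in the definition of $\beta(b)$. Then $g_\theta\in\Pol_{2(n-k)}+\F_k^+$. In the direct observation, the Bayes risk for $\theta$ can be made arbitrarily close to $v[2(n-k)+k\beta(b)]$, and it is no smaller for the simulated data. The posterior mean of $g_\theta$ is $g_{\E[\theta\mid y]}$. The second inequality in \eqref{eq:frame} and Lemma~\ref{lem:poly} now give the claim, since $(1-\varepsilon/2)v\ge1-\varepsilon$.
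\end{proof}

\subsection{Optimal generalization error}
\begin{theorem}[Optimal generalization error]\label{thm:main}
For $S$ equally spaced echoes in white Gaussian noise of known variance, the following hold.
\begin{enumerate}
\item[(a)] There are absolute constants $c,C,C_0>0$ such that, for all $S\ge C_0n$,
\[
c\,n\log\Big(2+\frac{\log S}n\Big)\le\EG\le\ES\le C\,n\log\Big(2+\frac{\log S}n\Big).
\]
\item[(b)] If $n/\log S\to0$, then $\EG\sim\ES\sim2n\log\big((\log S)/n\big)$.
\item[(c)] Along any sequence with $n/S\to0$, we have $\EG\sim2n$ if and only if $n/\log S\to\infty$. The same holds for $\ES$.
\end{enumerate}
\end{theorem}

\begin{proof}
All upper bounds follow from Corollary~\ref{cor:compare} and Theorem~\ref{thm:upper}.

For (b), fix $\varepsilon$ and apply Lemma~\ref{lem:weak} with $k=n$ and $b=\lfloor\log S/(8n\log(40/\varepsilon))\rfloor$. Then $\log b\sim\log((\log S)/n)$. Use \eqref{eq:spike} and let $\varepsilon\to0$.

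For (a), the same choice with $\varepsilon=1/2$ gives $\EG\ge cH$ when $n\le c_1\log S$, for a small absolute constant $c_1$. If $n>c_1\log S$, then $H\le Cn$. In this case a large $C_0$ forces $n\ge2$, and Lemma~\ref{lem:count} gives $\EG\ge n/2$.

For (c), if $n/\log S\to\infty$ and $n/S\to0$, then Lemma~\ref{lem:count} gives $\EG\ge(2-o(1))n$. Conversely, suppose that $n\le A\log S$ along a subsequence, with $A\ge1$ fixed. By \eqref{eq:spike}, we can fix $b$ with $\beta(b)\ge4$. Take
\[
k=\min\Big\{n,\ \Big\lfloor\frac{\log S}{8b\log(40/\varepsilon)}\Big\rfloor\Big\}.
\]
For large $S$, Lemma~\ref{lem:weak} gives
\[
\frac{\ES}{2n}\ge\frac{\EG}{2n}\ge(1-\varepsilon)\Big(1+\frac kn\Big)
\ge(1-\varepsilon)\Big(1+\frac1{16Ab\log(40/\varepsilon)}\Big).
\]
For a small fixed $\varepsilon$, the right side is a constant greater than $1$.
\end{proof}

Three consequences bear on the analysis in \cite{zhang}.

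1) For a single $T_2$, the smallest worst-case mean squared error, averaged over $J$, is asymptotic to $2\sigma^2(\log\log S)/S$. No network or training method achieves order $\sigma^2/S$ uniformly over the ground truth, although the model has only two unknowns.

2) Counting unknowns gives the correct leading term exactly when the compartments far outnumber the $\log S$ time scales covered by the echo train. When they are far fewer, most of the worst-case error comes from finding the scales that are occupied.

3) Nonnegativity of the amplitudes changes neither the order nor these leading constants. Asking for the whole curve on $J$ is no harder than asking for its values at the echoes.

\section{Discussion}
\subsection{Generalization error of a trained network}
The same tools give a bound in terms of a network's own residuals, as in \cite{zhang}. Let $\N$ be $n$ times continuously differentiable, and let $\hat T_{2,1},\dots,\hat T_{2,n}>0$ be distinct estimates. Define the physical residual
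\[
\mathcal R_d=\prod_{j=1}^n\Big(\frac d{dt}+\frac1{\hat T_{2,j}}\Big)\N .
\]
Let $\hat M\in\F_n$ solve the corresponding homogeneous equation with the initial data of $\N$ at $t=0$. For $n=1$, this is $\hat M(t)=\N(0)e^{-t/\hat T_2}$.

\begin{Corollary}[Bound without ground truth]\label{cor:pinn}
Let $M\in\F_n$ and $0<\alpha<1$. With probability at least $1-\alpha$, all such networks and estimates satisfy
\[
\|\N-M\|_J\le\Big(\prod_{j=1}^n\hat T_{2,j}\Big)\|\mathcal R_d\|_{L^2(0,S-1)}
+\sqrt{\gamma(\hat M)}+C\sigma\sqrt{H+\log(1/\alpha)} .
\]
\end{Corollary}

\begin{proof}
On $[0,S-1]$, the function $\N-\hat M$ is the convolution of $\mathcal R_d$ with the $n$ kernels $e^{-t/\hat T_{2,j}}\mathbf 1_{t\ge0}$. Their $L^1$ norms are $\hat T_{2,j}$, so Young's inequality bounds $\|\N-\hat M\|_J$ by the first term. Theorem~\ref{thm:sampling} gives $\|\hat M-M\|_J\le\|\hat M-M\|_S$, and Lemma~\ref{lem:ls} applies.
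\end{proof}

The first two terms depend only on the network, the estimates and the data. The third uses the noise level but not the noise values. For $S\ge C_0n$ and fixed $\alpha$, its square has the minimax order of Theorem~\ref{thm:main}(a).

\subsection{Extension of theory}
Theorem~\ref{thm:sampling} is deterministic and holds for every constant-coefficient linear equation with real characteristic roots. The statistical results assume Gaussian noise, so they do not cover Rician magnitude noise. They concern the curve rather than the individual $T_{2,j}$. Unequal echo spacing is not treated, and we do not claim that the right end of $J$ is optimal for decaying signals.

The lower bounds use the absence of prior limits on amplitudes and relaxation times, and such limits may reduce the error. The factor $\log\log S$ is small for clinical echo trains. The estimators that attain the leading constants are not claimed to be fast, and the absolute constants have not been optimized. The exact leading constant when $n/\log S$ has a finite positive limit remains open.

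\section{Conclusion}
For $n$ decaying compartments and $S$ equally spaced echoes, the samples control the curve with constant one from the $2n$-th echo to the $2n$-th last, and no uniform bound can start earlier. In white Gaussian noise, with $S/n$ large, the best possible integrated squared error on this window has order $n\log(2+(\log S)/n)$. It is asymptotic to $2n\log((\log S)/n)$ when $n\ll\log S$, and to $2n$ when $\log S\ll n\ll S$. These limits show how far a worst-case generalization bound for a PINN, or for any other estimator, can be improved in this model.

\end{document}
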